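# Limit law and phase transitions for the adaptive kernel estimator of the poverty index

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive kernel estimator of the Foster–Greer–Thorbecke index is a Riemann sum in which each observation has its own mesh, equal to its local bandwidth. We ask what happens when these bandwidths are computed from a pilot density estimate. We prove a central limit theorem with an explicit variance for every global bandwidth $h$ such that $nh/\log n\to\infty$ and $nh^4\to0$. Unless the integer translates of the kernel sum to one, the variance has order $1/(nh^2)$, then $n^{1/2}h^{5/2}$, then $1/n$, with transitions at $h=n^{-1/3}$ and $h=n^{-3/5}$. In this range the estimator is $\sqrt n$-consistent if and only if $h=O(n^{-3/5})$, and its standard deviation can have order $n^{-1/6}$. With bandwidths computed from the true density, the variance is always $O(1/n)$.

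**Key words and expressions:** poverty index, adaptive kernel, pilot estimator, Riemann sum, asymptotic normality, rate of convergence.

## 1 Introduction and definition of the estimator

Consider independent incomes $X_1,\dots,X_n\ge0$ with distribution function $F$ and bounded density $f$. Fix a poverty line $z$ with $0<F(z)<1$ and a real $\alpha\ge0$. The index of Foster, Greer and Thorbecke [11] and its empirical estimator are
$$P(z,\alpha)=\int gf,\qquad \widehat P_n=\frac1n\sum_{j=1}^n g(X_j),\qquad g(x)=\Big(1-\frac xz\Big)^\alpha\mathbf 1_{[0,z]}(x).$$

Dia [9] and Ciss, Dia and Diakhaby [6] replaced $f$ by a kernel estimate, and the integral by a Riemann sum whose mesh is the bandwidth $h$. Zakaria, Ciss and Diakhaby [18] introduced the adaptive version
$$P_n^\lambda=\frac1n\sum_{j=1}^n\sum_{i=0}^{[z/h\lambda_j]}\Big(1-\frac{ih\lambda_j}z\Big)^\alpha K\Big(\frac{ih\lambda_j-X_j}{h\lambda_j}\Big)\tag{1.1}$$
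and studied its uniform consistency. Ciss, Deme and Dhaker [5] compared it by simulation with Dia's estimator and with a bias-reduced one. A further variant is examined in [8], and asymptotic normality of kernel estimators of the index is studied in [7]. We know of no limit law for (1.1) that accounts for the estimation of the $\lambda_j$.

The rule for $\lambda_j$ is left unspecified in [5]. We take the usual clipped power rule
$$\lambda_j=\frac1{q(\hat f(X_j))},\qquad q(y)=\max(y,\kappa)^\beta,\qquad \hat f(x)=\frac1{nh}\sum_{j}L\Big(\frac{x-X_j}h\Big),$$
with $\kappa>0$ and $0<\beta\le1$. Abramson's square root law [1] is $\beta=1/2$. We do not treat the variant that divides the $\lambda_j$ by their geometric mean.

In density estimation, a suitably tuned pilot preserves the rate of the ideal estimator, which uses $f$ in place of $\hat f$. See Abramson [2], Hall and Marron [13], Giné and Sang [12], and Nakarmi and Sang [16]. **Is the pilot equally harmless in (1.1)?** We show that it is not, and we compute its exact effect. The cause is the periodic function
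$$S(t)=\sum_{i\in\mathbb Z}K(i-t)=\sum_{k\in\mathbb Z}c_ke^{2\pi \mathrm ikt},\qquad c_k=\int K(u)\cos(2\pi ku)\,du.$$
Such functions are classical in approximation theory [17] and in the study of rounding [14]. In (1.1), observation $j$ receives the weight $S(X_j/h\lambda_j)$. An error of order $(nh)^{-1/2}$ in the pilot moves the argument of $S$ by an amount of order
$$A=(nh^3)^{-1/2}.$$

The following hypotheses are in force throughout.

- $(\mathbf H_1)$ $K$ is even, $\int K=1$, $|K(u)|\le C(1+|u|)^{-3}$, and $S$ is continuous and piecewise $C^1$.
- $(\mathbf H_2)$ $L$ is an even Lipschitz probability density vanishing outside $[-r,r]$. It is $C^2$ and nonconstant on some interval $[-r_0,r_0]$.
- $(\mathbf H_3)$ $nh/\log n\to\infty$ and $nh^4\to0$.
- $(\mathbf H_4)$ $S\not\equiv1$, that is, $\sigma^2:=\sum_{k\ne0}c_k^2>0$.

The Epanechnikov, biweight and triweight kernels can serve as both $K$ and $L$, and $K$ may also be Gaussian. The case $S\equiv1$ is treated in Remark 3. Since $S$ is Lipschitz, $\sum k^2c_k^2$ and $\sum|c_k|$ are finite.

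## 2 Main results

The conditions on $f$ refer to a compact interval $J\subset(0,z]$ of positive length. Put
$$\phi(x)=xf(x)^\beta,\qquad \rho(x)=\beta xf(x)^{\beta-1/2}.$$

- $\mathbf C_1$: the restriction of $f$ to $J$ is $C^2$, and $\min_Jf>\kappa$.
- $\mathbf C_2$: $\phi$ is not affine on $J$, and $\phi'\ne0$ almost everywhere on $J$.

Let $R=L*L$ and $b_k(x)=(2\pi kA\rho(x))^2$. Define
$$\Gamma(A)=\sum_{k\ne0}c_k^2\int_J g^2f^2\int_{-2r}^{2r}\cos(2\pi kt\phi')\Big(e^{-b_k(R(0)-R(t))}-e^{-b_kR(0)}\Big)dt\,dx,$$
$$B_n=\sum_{k\ne0}c_k\int_J gf\,\cos(2\pi k\phi/h)\,e^{-b_kR(0)/2}\,dx.$$

### 2.1 Asymptotic normality and behavior of the variance

Let $x_0$ be the lower endpoint of the support of $f$.

**Theorem 1.** Assume that $x_0>0$ and that $\mathbf C_1,\mathbf C_2$ hold on $J=[x_0,z]$. Put
$$v_n^2=\frac{V_0}n+h\,\Gamma(A),\qquad V_0=(1+\sigma^2)P(z,2\alpha)-P(z,\alpha)^2.$$
Then
$$\frac{P_n^\lambda-P(z,\alpha)-B_n}{v_n}\ \Longrightarrow\ \mathcal N(0,1),$$
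and the first two moments converge.

**Theorem 2.** Under $\mathbf C_1,\mathbf C_2$, the function $\Gamma$ is positive and continuous on $(0,\infty)$. Moreover $\Gamma(A)\sim V_1A^2$ as $A\to0$ and $\Gamma(A)\sim V_2/A$ as $A\to\infty$, with the positive constants
$$V_1=4\pi^2\sum_{k\ne0}k^2c_k^2\int_Jg^2f^2\rho^2\,\widehat L(k\phi')^2,\qquad V_2=\frac1{\sqrt{2\pi}\,\|L'\|_2}\sum_{k\ne0}\frac{c_k^2}{|k|}\int_J\frac{g^2f^2}\rho .$$
Here $\widehat L(\xi)=\int L(u)\cos(2\pi\xi u)\,du$. In the setting of Theorem 1, the variance therefore behaves as follows.

| Bandwidth | Equivalent of $\operatorname{Var}P_n^\lambda$ |
|---|---|
| $nh^3\to\infty$ | $V_1/(nh^2)$ |
| $nh^3\to c\in(0,\infty)$ | $\Gamma(c^{-1/2})\,h$ |
| $nh^3\to0$ and $n^3h^5\to\infty$ | $V_2\,n^{1/2}h^{5/2}$ |
| $n^3h^5\to c\in[0,\infty)$ | $(V_0+V_2\sqrt c)/n$ |

Thus $v_n\asymp w_n$, where
$$w_n^2=\frac1n+h\min(A^2,A^{-1}).$$
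As a lower bound, this rate needs regularity on just one small interval. The next theorem therefore also covers lognormal laws and gamma laws with bounded density, provided $f>\kappa$ somewhere in $(0,z)$.

**Theorem 3.** Assume that $\mathbf C_1,\mathbf C_2$ hold on some interval $J$. For all real $a_n$ and all $\delta_n=o(w_n)$,
$$\mathbb P\big(|P_n^\lambda-a_n|\le\delta_n\big)\to0.$$

The proofs rest on three lemmas.

**Lemma 1.** With or without $\mathbf H_4$,
$$\Big\|P_n^\lambda-\frac1n\sum_jg(X_j)S(X_j/h\lambda_j)\Big\|_{L^2}=O(h)=o(w_n).$$

Put $s=S-1$ and $s_x(y)=s(xq(y)/h)$. Let $J_h$ consist of the points of $J$ at distance at least $rh$ from its endpoints. For $\psi$ continuous on $J$, define
$$T=\frac1n\sum_{X_j\in J_h}g(X_j)\,s_{X_j}(\hat f(X_j)),\qquad D(\psi)=\frac1{\sqrt n}\Big(\sum_{X_j\in J}\psi(X_j)-n\int_J\psi f\Big).$$
Both depend only on the observations in $J$. In the *Poisson model*, the sample is replaced by a Poisson process of intensity $nf$, and all normalizations are kept.

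**Lemma 2.** In the Poisson model, $\mathbf C_1$ implies $\mathbb ET=B_n+o(w_n)$ and $\operatorname{Var}T=O(h)$. If $\mathbf C_2$ also holds, then
$$\operatorname{Var}T\sim\bar v_n^2:=\frac{\sigma^2}n\int_Jg^2f+h\Gamma(A),\qquad \operatorname{Cov}(T,D(\psi))=o(w_n).$$

**Lemma 3.** In the Poisson model, under $\mathbf C_1,\mathbf C_2$, for every real $b$,
$$b\,\frac{T-B_n}{\bar v_n}+D(\psi)\ \Longrightarrow\ \mathcal N\Big(0,\ b^2+\int_J\psi^2f\Big).$$

### 2.2 Behavior of the bias and root-$n$ consistency

**Theorem 4.** Assume that $x_0>0$ and that $\mathbf C_1$ holds on $J=[x_0,z]$.

1. $P_n^\lambda-P(z,\alpha)-B_n\to0$ in mean square.
2. If $\phi'$ has no zero on $J$, or if $nh^3\log n\to0$, then $B_n=O(h)$. In these cases $B_n$ can be omitted from Theorem 1.

**Corollary 1.** Under the assumptions of Theorem 1, $\sqrt n\,(P_n^\lambda-P(z,\alpha))$ is bounded in probability if and only if $h=O(n^{-3/5})$.

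This condition is incompatible with $nh^2/\log\log n\to\infty$, the condition imposed for almost sure consistency in [5].

**Remark 1.** For the ideal factors $\lambda_j=1/q(f(X_j))$, and for $\lambda_j=1$, the terms of (1.1) are independent and bounded. In the setting of Theorem 1, the proof of Lemma 1 and (4.1) below give $n\operatorname{Var}\to V_0$ in both cases. The term $h\Gamma(A)$ is thus entirely due to the pilot.

Note that $V_0$ exceeds the limiting variance of $\widehat P_n$. The smaller limit $(\int K^2)P(z,2\alpha)-P(z,\alpha)^2$, stated in [5, Theorem 3] for a fixed bandwidth, cannot be correct: it is negative when $\alpha=0$ and $F(z)>\int K^2$. We use no result of [5].

**Remark 2.** Subtracting the estimated bias of a kernel estimate, which is the idea of [5], replaces $K$ by $K-\frac12\mu_2K''$, where $\mu_2=\int u^2K$. For a smooth probability kernel such as the Gaussian, this multiplies $c_k$ by $1+2\pi^2\mu_2k^2$. Used in (1.1), it increases the variance in every row of the table.

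**Remark 3.** There is a simple remedy. If $S\equiv1$, Lemma 1 gives $\|P_n^\lambda-\widehat P_n\|_{L^2}=O(h)$, and the term $h\Gamma(A)$ disappears. Replacing $K$ by $K*\mathbf 1_{[-1/2,1/2]}$ always achieves this.

## 3 Study of the Pareto case

The simulations in [5] use a Pareto-type law and $h=(n\log n)^{-1/2}$. We work out this setting analytically. Let $f(x)=cx^{-\gamma-1}$ on $[x_0,z]$, with $\gamma>0$, $\kappa<f(z)$ and $\beta=1/2$. Then $\phi(x)=\sqrt c\,x^{(1-\gamma)/2}$ and $\rho(x)=x/2$.

Take $K(u)=L(u)=\frac34(1-u^2)_+$. For $0\le t\le1$ and $k\neq0$,
$$S(t)=\tfrac34\big(1+2t(1-t)\big),\qquad c_k=-\frac3{4\pi^2k^2},\qquad\sigma^2=\frac1{80},\qquad\|L'\|_2^2=\frac32 .$$

**The case $\gamma\ne1$.** Theorems 1, 2 and 4 apply. For $h=(n\log n)^{-1/2}$ they give
$$\mathbb E\big(P_n^\lambda-P(z,\alpha)\big)^2\sim\frac{9\zeta(5)}{4\pi^4\sqrt{3\pi}}\Big(\int_{x_0}^z\frac{g^2f^2}x\,dx\Big)\,n^{-3/4}(\log n)^{-5/4}.$$
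The efficiency relative to $\widehat P_n$ tends to zero.

**The case $\gamma=1$ (Zipf's law).** Here $\phi$ is constant. If $nh^3\to\infty$, Theorem 4 gives
$$P_n^\lambda=S(\sqrt c/h)\,P(z,\alpha)+o_{\mathbb P}(1).$$
For $h=n^{-a}$ with $1/4<a<1/3$, the factor $S(\sqrt c/h)$ oscillates forever between $3/4$ and $9/8$, so the estimator is inconsistent. If $nh^3\to0$, then $B_n\to0$, and the noise of the pilot restores consistency.

These statements are asymptotic, and their practical size depends on $K$. For the standard Gaussian kernel, $c_1=e^{-2\pi^2}$ is tiny. We therefore do not offer them as an explanation of the numerical table in [5].

## 4 Details of the proofs

We write $N=nh$, so that $A=1/(h\sqrt N)\le n$ for large $n$. The positive constants $c,C$ may change from line to line. By $\mathbf H_3$, $e^{-cN}$ is smaller than every negative power of $n$. We denote any quantity with this property by $\varepsilon_n$.

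Under $\mathbf C_1,\mathbf C_2$, if $x$ is uniformly distributed on $J$, then
$$\big(x,\ \phi(x)/h\bmod1\big)\ \Longrightarrow\ (x,\theta),\tag{4.1}$$
where $\theta$ is uniform on $\mathbb R/\mathbb Z$ and independent of $x$. Indeed, the image under $\phi$ of any measure $\psi(x)dx$ on $J$ is absolutely continuous, so the Riemann–Lebesgue lemma applies.

### 4.1 Decomposition of the estimator

**Proof of Lemma 1.** Put $x=X_j$ and $\eta=h\lambda_j\le Ch$. The inner sum in (1.1) equals $\sum_{i\in\mathbb Z}g(i\eta)K(i-x/\eta)$.

Let $\operatorname{osc}(x,\delta)\le1$ be the oscillation of $g$ on $[x-\delta,x+\delta]$. Since $g$ has total variation 2, $\int\operatorname{osc}(x,\delta)dx\le4\delta$. For each $m\geq1$, at most two integers $i$ satisfy $m-1\le|i-x/\eta|<m$. Hence the inner sum differs from $g(x)S(x/\eta)$ by at most
$$\omega(x)=C\sum_{m\ge1}m^{-3}\operatorname{osc}(x,Cmh).$$
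This function is deterministic and bounded, and $\int\omega f\le Ch$. Therefore
$$\mathbb E\Big(\frac1n\sum_j\omega(X_j)\Big)^2\le C(h^2+h/n)\le Ch^2.$$
Finally $h=o(w_n)$, because $h/A^2=nh^4\to0$ and $hA=N^{-1/2}\to0$. ∎

The same computation shows that discarding bounded terms whose $X_j$ lie in a given interval of length $O(h)$ costs $O(h)$ in $L^2$.

**Proof of Theorem 2.** We have $R\ge0$ and $R(0)-R(t)=\frac12\|L-L(\cdot-t)\|_2^2$. This is equivalent to $\frac12t^2\|L'\|_2^2$ as $t\to0$, and it is at least $ct^2$ on $[-2r,2r]$. So the difference of exponentials in $\Gamma$ lies between $0$ and $\min(b_kR(t),e^{-cb_kt^2})$.

Dominated convergence now gives continuity and both limits. As $A\to0$, use $\int\cos(2\pi\xi t)R(t)dt=\widehat L(\xi)^2$. As $A\to\infty$, substitute $t=\tau/A$ and use
$$\int e^{-2\pi^2k^2\tau^2\rho^2\|L'\|_2^2}\,d\tau=\frac1{\sqrt{2\pi}\,|k|\rho\|L'\|_2}.\tag{4.2}$$

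The zeros of the entire function $\widehat L$ are isolated, and $\phi'$ is continuous and nonconstant. Hence $V_1>0$. Expand $e^{b_kR}-1$ in powers of $R$. Each power is positive definite and so contributes a nonnegative amount to $\Gamma(A)$. The first contributes a positive amount, for the same reason that $V_1>0$. The table follows once Theorem 1 is proved. ∎

In particular $\bar v_n\asymp w_n$.

### 4.2 Oscillating functions of the pilot

In this subsection and the next we work in the Poisson model, under $\mathbf C_1$. Put $Z(x)=\sqrt N(\hat f(x)-\mathbb E\hat f(x))$. For $0<|t|\le2r$, with $x$ and $x'=x+th$ in $J_h$, let
$$U=\Big(Z(x),\ \frac{Z(x')-Z(x)}t\Big).$$
When $A$ is large, $s_x$ oscillates too fast for an ordinary normal approximation. We show instead that $U$ has a smooth density up to an exponentially small error.

**Lemma 4.** There are functions $p=p_{n,x,t}$, forming a bounded subset of the Schwartz space on $\mathbb R^2$, with the following properties.

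1. If $H(u)=\int e^{\mathrm i\xi\cdot u}\nu(d\xi)$ for a complex measure $\nu$, then $|\mathbb EH(U)-\int Hp|\le\|\nu\|e^{-cN}$.
2. If $x$ is fixed, $n\to\infty$ and $t\to0$, then $p$ converges in $L^1$ to the density of $\mathcal N(0,f(x)\|L\|_2^2)\otimes\mathcal N(0,f(x)\|L'\|_2^2)$.

**Proof.** Put $\ell_\xi(y)=\xi_1L(y)+\xi_2(L(y-t)-L(y))/t$. Then $|\ell_\xi|\le C|\xi|$. On the support of $\ell_\xi$ we have $|y|\le3r$ and $x+hy\in J$. The characteristic function of $U$ is
$$\Xi(\xi)=\exp\Big\{N\int\Big(e^{\mathrm i\ell_\xi/\sqrt N}-1-\frac{\mathrm i\ell_\xi}{\sqrt N}\Big)f(x+hy)\,dy\Big\}.\tag{4.3}$$

We claim that for $|\xi|=1$ there is an interval on which $\ell_\xi$ is $C$-Lipschitz and has oscillation at least $\delta>0$, with $C,\delta$ independent of $\xi,t$.

Choose $r_1<r_0$ such that $L$ is nonconstant on $[-r_1,r_1]$. As $t\to0$, $\ell_\xi\to\xi_1L-\xi_2L'$ in $C^1[-r_1,r_1]$, uniformly in $\xi$. On that interval $L'$ is odd, $L''$ is even, and neither vanishes identically, so the limit is nonconstant. Compactness proves the claim for $|t|\le t_0$, for some $t_0>0$. For $t_0\le|t|\le2r$, use the interval $[-3r,3r]$, the linear independence of $L$ and its translate, and compactness again.

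If $\ell_\xi$ takes all values of $[v,v+\delta]$ on this interval, then for $b>0$,
$$C\int(1-\cos b\ell_\xi)\,dy\ge\int_v^{v+\delta}(1-\cos bu)\,du\ge\delta-\frac2b\Big|\sin\frac{b\delta}2\Big|\ge c\min(b^2,1).$$
Since $f>\kappa$ on $J$, it follows that for all $\xi\in\mathbb R^2$,
$$|\Xi(\xi)|\le e^{-c\min(|\xi|^2,N)}.$$

The first derivatives of the exponent in (4.3) are $O(|\xi|)$, and each higher derivative is bounded. Take a smooth even function $\chi_0$ with values in $[0,1]$, equal to 1 for $|\xi|\le1/2$ and to 0 for $|\xi|\ge1$. The functions $\Xi(\xi)\chi_0(\xi/\sqrt N)$ are then bounded in the Schwartz space. Let $p$ be their inverse Fourier transform. Part 1 follows from the bound on $\Xi$ for $|\xi|\ge\sqrt N/2$.

In part 2, the exponent in (4.3) tends to $-\frac12f(x)\|\xi_1L-\xi_2L'\|_2^2$, and $\int LL'=0$. By dominated convergence $p$ converges uniformly. Its uniform decay gives convergence in $L^1$. ∎

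For $d$ in a fixed bounded set, define
$$m(x,d)=\mathbb E\,s_x\Big(\hat f(x)+\frac dN\Big),\qquad M(x,t,d)=\mathbb E\Big[s_x\Big(\hat f(x)+\frac dN\Big)s_{x'}\Big(\hat f(x')+\frac dN\Big)\Big].$$

**Lemma 5.** For $A\ge1$ and every integer $j\geq1$, uniformly in $x,t,d,d'$,
$$|m(x,d)|\le C_jA^{-j},\qquad|m(x,d)-m(x,d')|\le\frac C{A\sqrt N},\qquad|M(x,t,d)|\le\frac C{(1+A|t|)^2}.$$
These bounds hold for any Lipschitz 1-periodic function of mean zero in place of $s$. If $A\to\infty$, while $\tau\ne0$ and an interior point $x$ of $J$ are fixed, then uniformly in $d$,
$$M(x,\tau/A,d)\to\sum_{k\ne0}c_k^2\,e^{-2\pi^2k^2\tau^2\rho(x)^2\|L'\|_2^2}.$$

**Proof.** Let $\chi$ be smooth, with compact support in $(\kappa,\infty)$, and equal to 1 near $f(J)$. Put $\tilde s_x=\chi s_x$. By Bernstein's inequality, replacing $s_x$ by $\tilde s_x$ changes $m$ and $M$ by $\varepsilon_n$. The Fourier transform of $\tilde s_x$ has $L^1$ norm at most $C(\|\tilde s_x\|_2+\|\tilde s_x'\|_2)=O(1/h)$.

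Put $\mu=\mathbb E\hat f(x)+d/N$ and $\mu'=\mathbb E\hat f(x')+d/N$, and let $p_1$ be the first marginal of $p$. Lemma 4 gives
$$m=\int\tilde s_x\Big(\mu+\frac{u_1}{\sqrt N}\Big)p_1(u_1)\,du_1+\varepsilon_n,$$
$$M=\int\tilde s_x\Big(\mu+\frac{u_1}{\sqrt N}\Big)\tilde s_{x'}\Big(\mu'+\frac{u_1+tu_2}{\sqrt N}\Big)p(u)\,du+\varepsilon_n.\tag{4.4}$$

For every real $y$, every Schwartz function $\vartheta$, and $t\ne0$ in a bounded set,
$$\Big|\int\tilde s_x\Big(y+\frac{tu}{\sqrt N}\Big)\vartheta(u)\,du\Big|\le\frac{C_j}{(A|t|)^j}\sum_{i\le j}\|\vartheta^{(i)}\|_1.\tag{4.5}$$
To see this, expand $s$ in its Fourier series. The phase of the $k$-th term has derivative $2\pi kAt\,xq'(y+tu/\sqrt N)$. On the support of the integrand, $xq'$ is bounded below and has bounded derivatives in $u$. Integrate by parts $j$ times and sum over $k\neq0$.

The first bound follows from (4.5) with $t=1$ and $\vartheta=p_1$. For the second, take for $\vartheta$ the difference between $p_1$ and its translate by $(d'-d)/\sqrt N$. For the third, apply (4.5) with $j=2$ to the $u_2$-integral in (4.4), and recall that $M$ is bounded. Only the stated properties of $s$ have been used.

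Now let $t=\tau/A$ and $a(x)=xq'(f(x))$, so that $a\sqrt f=\rho$. Let $\Phi_1,\Phi_2$ be the two arguments of $s$ in (4.4). Since $x'-x=th$ and $\mu'-\mu=O(|t|h)$, for each fixed $u$ we have
$$\Phi_2-\Phi_1\to\tau a(x)u_2.$$
With an error $o(1)$, we may therefore replace $p$ by its Gaussian limit, $\Phi_2$ by $\Phi_1+\tau a(x)u_2$, and the second cutoff by 1. Expand both copies of $s$, with indices $k,l$. By (4.5) for a single exponential, the $u_1$-integral tends to zero unless $k+l=0$. The remaining Gaussian integrals in $u_2$ give the stated limit. ∎

### 4.3 Moments and normality in the Poisson model

**Proof of Lemma 2.** We use the Mecke formula [15, Chapter 4]. It expresses the expected sum over distinct Poisson points as an integral against the intensity, with those points added to the process.

Put $d_t=L(0)+L(t)$, $m_0(x)=m(x,L(0))$, and
$$Q(x,t)=M(x,t,d_t)-m_0(x)m_0(x'),\qquad\Delta(x,t)=m(x,d_t)-m_0(x).$$
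Pilot values more than $2rh$ apart are independent. Hence $\mathbb ET=\int_{J_h}gfm_0$, and
$$\operatorname{Var}T=\frac1n\int_{J_h}g^2f\;\mathbb E\,s_x^2\Big(\hat f(x)+\frac{L(0)}N\Big)dx+h\iint(gf)(x)(gf)(x')\,Q\,dt\,dx,\tag{4.6}$$
$$\operatorname{Cov}(T,D(\psi))=\frac1{\sqrt n}\int_{J_h}\psi gfm_0+h\sqrt n\int_{J_h}\int_{-r}^r(gf)(x)(\psi f)(x+th)\,\Delta\,dt\,dx.\tag{4.7}$$
In (4.6) the double integral is over $x,x'\in J_h$ and $|t|\le2r$. In particular $\operatorname{Var}T=O(h)$.

On $J_h$ we have $\mathbb E\hat f=f+O(h^2)$. The function $q$ is Lipschitz, and smooth near $f(J)$. Thus
$$\frac xh\,q\Big(\hat f(x)+\frac dN\Big)=\frac{\phi(x)}h+Aa(x)Z(x)+O\big(h+A^2h(1+Z(x)^2)\big).\tag{4.8}$$
Below, $(G_0,G_t)$ is a centered Gaussian pair with variances $R(0)$ and covariance $R(t)$.

*The mean.* If $A\ge h^{-1/6}$, Lemma 5 with $j=6$ gives $\mathbb ET=O(h)$. Also $B_n=O(e^{-cA^2})=O(h)$.

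Suppose $A\le h^{-1/6}$. The variable $Z(x)$ is a normalized sum of $[N]$ independent, identically distributed, centered compound Poisson variables with bounded third absolute moments. Its variance is $f(x)R(0)+O(h)$. Esseen's theorem [10] bounds the Wasserstein distance of such a sum from the normal law of the same variance by $CN^{-1/2}$. Since $s$ is Lipschitz and $AN^{-1/2}=A^2h$, (4.8) yields
$$m_0(x)=\mathbb E\,s\big(\phi(x)/h+A\rho(x)G_0\big)+O(h+A^2h).$$
Expanding $s$ and integrating gives $\mathbb ET=B_n+O(h+A^2h)$. The error is $O(h)$ if $A\le1$, and $O(h^{1/12}\sqrt{h/A})$ if $1\le A\le h^{-1/6}$. In all cases it is $o(w_n)$.

For the other assertions we may pass to a subsequence on which $A\to A_0\in[0,\infty]$.

*The case $A_0=\infty$.* Apply the first bound of Lemma 5 to $s^2-\sigma^2$. The first term of (4.6) is then $n^{-1}(\sigma^2\int_Jg^2f+o(1))$. The same lemma gives
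$$|Q(x,t)|\le C(1+A|t|)^{-2}.\tag{4.9}$$
Substitute $t=\tau/A$. By Lemma 5, dominated convergence and (4.2), the second term of (4.6) is $(V_2+o(1))h/A\sim h\Gamma(A)$.

Lemma 5 also bounds (4.7) by $C(n^{-1/2}+\sqrt h)/A$, which is $o(w_n)$.

*The case $A_0<\infty$.* Now $w_n^2\asymp hA^2=1/(nh^2)$, so the first terms of (4.6) and (4.7) are negligible. By (4.8),
$$Q=\operatorname{Cov}\Big(s\big(\tfrac{\phi(x)}h+Aa(x)Z(x)\big),\ s\big(\tfrac{\phi(x)}h+t\phi'(x)+Aa(x)Z(x')\big)\Big)+O(h).$$
Since $s$ is Lipschitz and $h=o(A^2)$,
$$|Q(x,t)|\le CA^2.\tag{4.10}$$

For fixed $x,t$, formula (4.3) shows that $(Z(x),Z(x'))$ converges to $\sqrt{f(x)}(G_0,G_t)$ in law and in second moments. These pairs can thus be coupled to converge in $L^2$. The maps $y\mapsto(s(\theta+Ay)-s(\theta))/A$ vanish at 0 and are uniformly Lipschitz. Hence, boundedly,
$$A^{-2}Q(x,t)=\Psi_A(x,t,\phi(x)/h)+o(1),$$
where
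$$\Psi_A(x,t,\theta)=A^{-2}\operatorname{Cov}\big(s(\theta+A\rho G_0),\ s(\theta+t\phi'+A\rho G_t)\big).$$

Put $\Psi_0=\rho^2R(t)s'(\theta)s'(\theta+t\phi')$. The functions $\Psi_A$ are uniformly bounded. Since $s$ is piecewise $C^1$, for almost every $(x,t,\theta)$ we have $\Psi_A(x_n,t_n,\theta_n)\to\Psi_{A_0}(x,t,\theta)$ whenever $(x_n,t_n,\theta_n)\to(x,t,\theta)$. By (4.1) and the extended continuous mapping theorem,
$$\frac{\operatorname{Var}T}{hA^2}\to\int_J\int_{-2r}^{2r}\int_0^1g^2f^2\,\Psi_{A_0}\,d\theta\,dt\,dx.$$
Expanding $s$ shows that the same integral with $\Psi_A$ equals $\Gamma(A)/A^2$. This has the same limit, which is positive by Theorem 2. So $\operatorname{Var}T\sim h\Gamma(A)\sim\bar v_n^2$.

It remains to treat the last term of (4.7). Put $\epsilon=1/(nh^2)\to0$, so that $h\sqrt n\,\epsilon\asymp w_n$. Let $\Phi$ be the left side of (4.8) with $d=L(0)$. Then
$$\frac{\Delta(x,t)}\epsilon=\mathbb E\,\frac{s(\Phi+\epsilon Y)-s(\Phi)}\epsilon,\qquad Y=xN\Big[q\Big(\hat f(x)+\frac{d_t}N\Big)-q\Big(\hat f(x)+\frac{L(0)}N\Big)\Big].$$
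The variable $Y$ is bounded and tends to $a(x)L(t)$ in probability.

Take $x$ uniform on $J_h$ and independent of the process. By (4.1) and (4.8), $(x,\Phi\bmod1)$ converges in law to $(x,\theta')$, where $\theta'=\theta+A_0\rho(x)G_0$ with $G_0$ independent of $(x,\theta)$. Modulo 1, $\theta'$ is again uniform and independent of $x$. The bounded difference quotient converges jointly to $a(x)L(t)s'(\theta')$, whose mean given $x$ is zero. So the double integral in (4.7) is $o(\epsilon)$, as required. ∎

**Proof of Lemma 3.** Cut $J$ into consecutive intervals $I$ of length $2rh$, the last possibly shorter. Let $T_I$ and $D_I$ be the centered contributions of the points of $I$ to $T$ and $D(\psi)$. The pairs $(T_I,D_I)$ form a 1-dependent sequence.

Formula (4.6) on each $I$, with (4.9) or (4.10), gives $\sum_I\mathbb ET_I^2\le Cw_n^2$. If $N_I$ is the number of points in $I$, then $|T_I|\le C(h+N_I/n)$, and $N_I$ is Poisson with mean $O(N)$. Splitting on whether $N_I\le C'N$, for a large constant $C'$, gives $\mathbb E|T_I|^3\le Ch\,\mathbb ET_I^2+\varepsilon_n$. Also $\mathbb ED_I^4\le C(h^2+h/n)$. Therefore
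$$\sum_I\mathbb E\Big|\frac{bT_I}{\bar v_n}+D_I\Big|^3\le C\Big(\frac h{w_n}+\sqrt h\Big)+\varepsilon_n\to0.$$

For centered 1-dependent variables whose sum has variance one, the Kolmogorov distance of the sum from $\mathcal N(0,1)$ is at most an absolute constant times the sum of their third absolute moments [4, Theorem 2.6]. Lemma 2 identifies the centering and the limiting variance. ∎

### 4.4 Proofs of main results

We return to the fixed sample size by conditioning on a count, an idea taken from Beirlant and Mason [3]. Let $p_0=F(z)$, and let $N_z$ be the number of points in $[0,z]$. Given $N_z$, these points have the same law in both models. So their law under sampling has, with respect to their Poisson law, the density
$$\Lambda_n=\frac{\mathbb P\{\mathrm{Poi}(n(1-p_0))=n-m\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}\bigg|_{m=N_z}=\frac1{\sqrt{1-p_0}}\exp\Big(-\frac{(N_z-np_0)^2}{2n(1-p_0)}\Big)+o(1).\tag{4.11}$$
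The error is uniform, by the local limit theorem for the Poisson law. In particular $\Lambda_n\le C$.

**Proof of Theorem 1.** By Lemma 1 and the comment after its proof,
$$P_n^\lambda-P(z,\alpha)=T+n^{-1/2}D(g)+O_{L^2}(h).\tag{4.12}$$
In the Poisson model, Lemma 3 and the Cramér–Wold device give
$$\big((T-B_n)/\bar v_n,\ D(g),\ D(1)\big)\Longrightarrow(\zeta_0,\zeta_1,\zeta_2),$$
where $\zeta_0$ is standard normal and independent of $(\zeta_1,\zeta_2)$.

Here $D(1)=(N_z-np_0)/\sqrt n$. By (4.11), the vector also converges under sampling, to the same law reweighted by a bounded continuous function of $\zeta_2$. This reweighting leaves $\zeta_0$ standard normal and independent of $\zeta_1$. The ordinary central limit theorem identifies the new law of $\zeta_1$ as $\mathcal N(0,P(z,2\alpha)-P(z,\alpha)^2)$. Since
$$v_n^2=\bar v_n^2+\frac{P(z,2\alpha)-P(z,\alpha)^2}n\qquad\text{and}\qquad h=o(v_n),$$
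(4.12) gives the convergence in law.

In the Poisson model, the first two coordinates converge in law and in second moment, so their squares are uniformly integrable. This persists under sampling because $\Lambda_n\le C$. The moments therefore converge. ∎

**Proof of Theorem 3.** In the sum of Lemma 1, the terms within $rh$ of $z$ or of an endpoint of $J$ contribute $O_{L^2}(h)$. Hence
$$P_n^\lambda=T+n^{-1/2}D(g)+W+O_{L^2}(h),$$
where $W$ depends only on the points of $[0,z]\setminus J$.

In the Poisson model, $W$ is independent of $T+n^{-1/2}D(g)$. By Lemma 3, the latter is asymptotically normal on a scale comparable to $w_n$. Conditioning on $W$ shows that the sum of the three terms falls in any given interval of length $o(w_n)$ with probability tending to zero. The bound $\Lambda_n\le C$ transfers this to the sample, and the remainder is $o_{\mathbb P}(w_n)$. ∎

**Proof of Theorem 4.** By Lemma 2, $T-B_n\to0$ in $L^2$ in the Poisson model, hence also under sampling. Part 1 follows from (4.12), which does not use $\mathbf C_2$.

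If $nh^3\log n\to0$, then $B_n=O(e^{-cA^2})=\varepsilon_n$. Suppose instead that $\phi'$ has no zero. The derivative of $e^{-b_kR(0)/2}$ is bounded by $C|\rho'|/\rho$. So $gfe^{-b_kR(0)/2}/\phi'$ is bounded and has bounded variation, uniformly in $k$ and $A$. One integration by parts gives $|B_n|\le Ch\sum_{k\ne0}|c_k|/|k|$. ∎

**Proof of Corollary 1.** We have $nw_n^2=1+\min\big(h^{-2},(n^3h^5)^{1/2}\big)$. If $n^3h^5$ is bounded, then $v_n=O(n^{-1/2})$, and $B_n=O(h)$ by Theorem 4. Theorem 1 then gives boundedness in probability. Otherwise $nw_n^2\to\infty$ along a subsequence, and Theorem 3 rules it out. ∎

## References

1. I. S. Abramson, On bandwidth variation in kernel estimates: a square root law, *Ann. Statist.* 10 (1982), 1217–1223.
2. I. S. Abramson, Arbitrariness of the pilot estimator in adaptive kernel methods, *J. Multivariate Anal.* 12 (1982), 562–567.
3. J. Beirlant and D. M. Mason, On the asymptotic normality of $L_p$-norms of empirical functionals, *Math. Methods Statist.* 4 (1995), 1–19.
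4. L. H. Y. Chen and Q.-M. Shao, Normal approximation under local dependence, *Ann. Probab.* 32 (2004), 1985–2028.
5. Y. Ciss, E. Deme and H. Dhaker, Some improvement on non-parametric estimation of income distribution and poverty index, arXiv:1909.06476.
6. Y. Ciss, G. Dia and A. Diakhaby, Non-parametric estimation of income distribution and poverty index in the unidimensional context with $\alpha\in\,]0,1[$, *C. R. Math.* 353 (2015), 947–952.
7. Y. Ciss and A. Diakhaby, Bidimensional asymptotic normality of the moving kernel poverty index estimate, in *A Collection of Papers in Mathematics and Related Sciences*, SPAS, 2018, Chapter 7.
8. Y. Ciss and B. Zakaria, A note on a modification of the adaptive kernel density estimation of income distribution and poverty index via the range, *Afr. Stat.* 17 (2022), 3189–3198.
9. G. Dia, Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté, *C. R. Math.* 346 (2008), 907–912.
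10. C.-G. Esseen, On mean central limit theorems, *Kungl. Tekn. Högsk. Handl. Stockholm* 121 (1958).
11. J. Foster, J. Greer and E. Thorbecke, A class of decomposable poverty measures, *Econometrica* 52 (1984), 761–766.
12. E. Giné and H. Sang, Uniform asymptotics for kernel density estimators with variable bandwidths, arXiv:1007.4350.
13. P. Hall and J. S. Marron, Variable window width kernel estimates of probability densities, *Probab. Theory Related Fields* 80 (1988), 37–49.
14. S. Janson, Rounding of continuous random variables and oscillatory asymptotics, arXiv:math/0509009.
15. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
16. J. Nakarmi and H. Sang, Central limit theorem for the variable bandwidth kernel density estimators, arXiv:1712.00541.
17. I. J. Schoenberg, Contributions to the problem of approximation of equidistant data by analytic functions, *Quart. Appl. Math.* 4 (1946), 45–99 and 112–141.
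18. B. Zakaria, Y. Ciss and A. Diakhaby, Adaptive kernel density estimation of income distribution and poverty index, in *A Collection of Papers in Mathematics and Related Sciences*, SPAS, 2018, Chapter 8.
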